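# The shut-off time of temporally sparse controls for infinite horizon semilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal controls of infinite horizon semilinear parabolic problems with finitely many actuators, an $L^1$ cost of weight $\alpha$, and $L^p$ norm constraints are known to vanish after a finite time. The growth of this time as $\alpha\to0$ is analyzed for global minimizers, autonomous equations with a self-adjoint stable linearization $L$, and targets with sufficiently fast exponential decay. For $2<p\le\infty$ the time is at most $\zeta_*^{-1}\log(1/\alpha)+C$, where $\zeta_*$ is the minimum of $\|Lw\|$ over the unit vectors orthogonal to the actuators. Under a Hautus type condition this bound is attained, up to a bounded term, for generic targets in a suitable weighted space. For one actuator and a nondegenerate limit, the time is computed up to $o(1)$ along convergent sequences of solutions. For $p=2$ the leading coefficient can be strictly larger than $\zeta_*^{-1}$.

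**Keywords:** semilinear parabolic equation, sparse optimal control, infinite horizon, shut-off time, obstacle problem, Wiener–Hopf factorization

## 1. Introduction

For $0<\alpha\le1$ we consider the control problems

$$
(\mathrm P_\alpha)\qquad \min_{u\in\mathcal U_{ad}}\ J_\alpha(u):=\frac12\int_Q|y_u-y_d|^2\,\mathrm dx\,\mathrm dt+\alpha\sum_{i=1}^m\int_0^\infty|u_i(t)|\,\mathrm dt,
$$

where

$$
\mathcal U_{ad}=\{u\in L^1(0,\infty)^m\cap L^p(0,\infty)^m:\ \|u_i\|_{L^p(0,\infty)}\le\gamma_i,\ 1\le i\le m\},
$$

$2\le p\le\infty$, and $0<\gamma_i<\infty$. The state $y_u$ solves

$$
\begin{cases}\partial_ty+Ay+f(x,y)=Bu:=\sum_{i=1}^mu_i(t)\psi_i(x)&\text{in }Q=\Omega\times(0,\infty),\\ \partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,\infty),\qquad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}
$$

with a symmetric elliptic operator $A$. By a solution of $(\mathrm P_\alpha)$ we always mean a global minimizer.

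This is the autonomous, symmetric and unforced case of the problem of Casas and Kunisch (2024). They proved that, for every optimal control, the *shut-off times*

$$
T_i(u)=\inf\{T\ge0:u_i=0\text{ a.e. in }(T,\infty)\},\qquad T(u)=\max_iT_i(u),
$$

are finite. Their argument gives no information on the size of these times. We ask when the controls shut off if $\alpha$ is small, and how the answer depends on the actuators and on the constraint.

Let $L=A+\frac{\partial f}{\partial y}(\cdot,0)$, with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. The relevant rate is

$$
\zeta_*=\min\Big\{\|Lw\|_{L^2(\Omega)}:\ w\in D(L),\ \|w\|_{L^2(\Omega)}=1,\ \int_\Omega w\psi_i\,\mathrm dx=0\ \ \forall i\Big\},\tag{1.2}
$$

which lies in $[\lambda_1,\lambda_{m+1}]$. We assume that a feasible control exists and that $y_d$ decays at an exponential rate $\sigma>\zeta_*$. No second order condition is imposed. For $2<p\le\infty$ and solutions $u_\alpha$ of $(\mathrm P_\alpha)$ we prove the following.

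1. The bound $T(u_\alpha)\le\zeta_*^{-1}\log(1/\alpha)+C$ holds (Theorem 3.1). Its leading coefficient is independent of $p$ and of the $\gamma_i$, however small they are.

2. Along subsequences, the adjoint states converge to a function with leading term $e^{-\zeta_*t}w$, where $L^2w=\zeta_*^2w+B\kappa$ for some $\kappa\in\mathbb R^m$. If $\kappa_i\ne0$, then $T_i(u_\alpha)=\zeta_*^{-1}\log(1/\alpha)+O(1)$. The final phase of the controls, rescaled by $\alpha$, converges to the unique solution of an obstacle problem (Theorem 4.3).

3. If $m=1$ and $\kappa\ne0$, then along such a subsequence
$$
T(u_\alpha)=\frac1{\zeta_*}\log\frac{|\kappa|\,\|L^{-1}\psi_1\|^2_{L^2(\Omega)}\,\Pi(\zeta_*)}{\alpha}+o(1),
$$
with an explicit product $\Pi$ depending only on $L$ and $\psi_1$ (Theorem 5.1).

4. Under a Hautus type condition, $\kappa\neq0$ for an open and dense set of targets, provided $\sigma$ is close to $\zeta_*$. For $y_d=0$ it holds for small initial states in all directions outside a proper closed subspace (Theorem 6.1).

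For $p=2$, statements 1–3 have counterparts in which the rate depends on the Lagrange multipliers. For 2 and 3 we then assume that the leading eigenvalue is simple. Linear examples with one actuator realize every rate in $(\lambda_1,\zeta_*)$, so the leading coefficient can jump at $p=2$ (Proposition 6.2).

Finite time shut-off in parabolic stabilization goes back to Casas and Kunisch (2017). For ordinary differential equations we refer to Kalise, Kunisch and Rao (2017) and Agrachev and Kazandjian (2024). Oishi, Iwata and Nagahara (2026) give an explicit upper bound on the shut-off time for discrete time linear systems with a pure $\ell^1$ cost. El Mezegueldy and Dardour (2026) use the decay of the state and the adjoint to obtain horizon independent results on sparse controls of stable bilinear systems. We are not aware of earlier matching upper and lower bounds as $\alpha\to0$.

Several of our tools are classical. The relation between cheap linear regulators and transfer function zeros is explained in Kwakernaak and Sivan (1972), and constrained eigenvalue problems such as (1.2) are treated in Golub (1973). The extraction of a leading mode is in the spirit of Agmon and Nirenberg (1963). Wiener–Hopf factorization is a known way to locate optimal stopping thresholds, see Mordecki (2002), and factors with interlacing zeros and poles appear in Kuznetsov, Kyprianou and Pardo (2012). In Section 6 we use the device of Stechkin (1963) of moving a point towards one of its nearest points.

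Section 2 collects the assumptions and the optimality system. The upper bound is derived in Section 3, and the limit $\alpha\to0$ is analyzed in Section 4. Section 5 solves the limit problem for one control. Section 6 addresses the sharpness of the bound.

## 2. Assumptions and preliminary results

We write $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, so that $B^*z=((z,\psi_i))_{i=1}^m$. The conjugate exponent of $p$ is $p'$. For functions of time with values in $H$ or $\mathbb R^m$ we set

$$
[z]_t=\|z\|_{L^2(t,t+1)}.
$$

**Assumption 2.1** *The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded connected Lipschitz domain, and $y_0\in L^\infty(\Omega)$. The functions $\psi_i\in L^\infty(\Omega)\setminus\{0\}$ have disjoint supports. The operator*

$$
Ay=-\sum_{i,j=1}^n\partial_{x_j}[a_{ij}(x)\partial_{x_i}y]+a_0(x)y
$$

*is uniformly elliptic with bounded coefficients, $a_{ij}=a_{ji}$, $a_0\ge0$, and $a_0\not\equiv0$.*

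*The function $f$ is measurable in $x$ and of class $C^2$ in $y$. For $y$ in bounded sets, $f_y$ and $f_{yy}$ are bounded and continuous in $y$, uniformly in $x$. There are $\delta_f\in[0,1)$ and $M_f>0$ such that*

$$
f(x,0)=0,\qquad f_y(x,0)\ge-\delta_fa_0(x),\qquad f(x,y)y\ge0\ \text{ and }\ f_y(x,y)\ge0\ \text{ if }|y|>M_f.
$$

Then $f_y$ is bounded from below. The Neumann realizations of $A$ and $L$ are self-adjoint and positive definite in $H$, with compact inverses. Their semigroups are positive, contractive in $L^\infty(\Omega)$, and satisfy

$$
\|e^{-tA}z\|_{L^\infty(\Omega)}+\|e^{-tL}z\|_{L^\infty(\Omega)}\le Ct^{-3/4}\|z\|,\qquad0<t\le1;\tag{2.1}
$$

see Ouhabaz (2005, Chapters 4 and 6). In particular, $D(L)\subset L^\infty(\Omega)$.

We identify $\nu\in[0,\infty)^m$ with a diagonal matrix and define

$$
R_\nu=L^{-2}B(\nu+B^*L^{-2}B)^{-1},\qquad K_\nu=L^{-2}-R_\nu B^*L^{-2},\qquad\zeta(\nu)=\|K_\nu\|^{-1/2}.
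$$

The matrix $B^*L^{-2}B$ is positive definite. Hence $R_\nu$ is bounded uniformly in $\nu$, and the compact self-adjoint operator $K_\nu$ is norm continuous in $\nu$.

**Lemma 2.2** *We have $0\le K_0\le K_\nu\le L^{-2}$ and $\ker K_\nu=\operatorname{span}\{\psi_i:\nu_i=0\}$. For $z>0$, the identity $K_\nu w=z^{-2}w$ holds if and only if $w\in D(L^2)$ and*

$$
L^2w=z^2w+B\kappa,\qquad B^*w+\nu\kappa=0\tag{2.2}
$$

*for some $\kappa\in\mathbb R^m$. In this case $\kappa=-z^2R_\nu^*w$. Moreover, $\lambda_1\le\zeta(\nu)\le\zeta(0)=\zeta_*\le\lambda_{m+1}$.*

**Proof** The first assertions follow from

$$
(K_\nu v,v)=\min_{\kappa\in\mathbb R^m}\big\{\|L^{-1}(v+B\kappa)\|^2+\nu\kappa\cdot\kappa\big\}.
$$

If the first equation of (2.2) holds, applying $B^*L^{-2}$ to it shows that the second one is equivalent to $\kappa=-z^2R_\nu^*w$. Since $K_\nu w=L^{-2}(w-BR_\nu^*w)$, the characterization of the eigenvectors follows.

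For $\nu=0$, (2.2) is the Euler–Lagrange system of (1.2), and its solutions satisfy $\|Lw\|=z\|w\|$. Thus $\zeta(0)=\zeta_*$. Finally, the span of the first $m+1$ eigenfunctions of $L$ contains a unit vector in $\ker B^*$. ∎

We denote by $E_\nu$ the eigenspace of $K_\nu$ for its largest eigenvalue $\zeta(\nu)^{-2}$, and by $\zeta'(\nu)^{-2}$ the next distinct eigenvalue. For $w\in E_\nu$, the vector in (2.2) is denoted by $\kappa(w)$.

**Assumption 2.3** *There is a feasible control, that is, some $u^0\in\mathcal U_{ad}$ with $y_{u^0}\in L^2(Q)$. For some $\sigma>\zeta_*$, the target belongs to the Banach space $\mathcal Y_\sigma$ with norm*

$$
\|y_d\|_\sigma=\|y_d\|_{L^\infty(0,\infty;H)}+\sup_{t\ge0}e^{\sigma t}[y_d]_t .
$$

Assumptions 2.1 and 2.3 hold throughout. As usual, $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. The next theorem is contained in Casas and Kunisch (2024, Section 2, Theorems 3.1 and 3.3, Corollaries 3.4–3.6).

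**Theorem 2.4** *Every $u\in\mathcal U_{ad}$ has a unique state, which is bounded and of class $W(0,T)$ on finite time intervals. Problem $(\mathrm P_\alpha)$ has a solution. For every solution $u$, the state $y$ and the adjoint state $\varphi$, defined by*

$$
-\varphi'+A\varphi+f_y(\cdot,y)\varphi=y-y_d,\qquad\lim_{t\to\infty}\|\varphi(t)\|=0,
$$

*belong to $W(0,\infty)\cap L^\infty(Q)$. With $\phi=B^*\varphi$ and $s_i=(|\phi_i|-\alpha)_+$ we have, almost everywhere,*

$$
u_i\phi_i\le-\alpha|u_i|,\tag{2.3}
$$

$$
\begin{cases}s_i=\mu_i|u_i|^{p-1},\quad\mu_i:=\gamma_i^{1-p}\|s_i\|_{L^{p'}(0,\infty)},&\text{if }p<\infty,\\ |u_i|=\gamma_i\ \text{ where }s_i>0,&\text{if }p=\infty.\end{cases}\tag{2.4}
$$

To treat all $p$ at once, we associate with a solution the vector

$$
\nu=\mu\ \text{ if }p=2,\qquad\nu=0\ \text{ if }p>2,
$$

and we define $\theta$ and $r$ by

$$
\theta_i=\phi_i+\nu_iu_i=\operatorname{Proj}_{[-\alpha,\alpha]}(\phi_i)+r_i.\tag{2.5}
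$$

Then $r=0$ if $p=2$, and $|r_i|=s_i$ if $p>2$. With

$$
g=f_y(\cdot,0)y-f(\cdot,y),\qquad b=f_y(\cdot,y)-f_y(\cdot,0),\qquad h=-y_d-b\varphi,
$$

the state and adjoint equations read

$$
y'+Ly=Bu+g,\qquad-\varphi'+L\varphi=y+h.\tag{2.6}
$$

Let $X=H^1(0,\infty;H)\cap L^2(0,\infty;D(L))$. By the spectral theorem, $\varphi\in X$. For every $\xi\in X$ we have

$$
\|-\xi'+L\xi\|^2_{L^2(Q)}=\|\xi'\|^2_{L^2(Q)}+\|L\xi\|^2_{L^2(Q)}+\|L^{1/2}\xi(0)\|^2,\tag{2.7}
$$

$$
\int_0^\infty(y,-\xi'+L\xi)\,\mathrm dt=(y_0,\xi(0))+\int_0^\infty\big[u\cdot B^*\xi+(g,\xi)\big]\,\mathrm dt.\tag{2.8}
$$

## 3. An upper bound for the shut-off time

We put $M_0=\|y_0\|_{L^\infty(\Omega)}+\|y_d\|_\sigma$ and exclude the trivial case $M_0=0$. Let $M$ be an upper bound for $M_0+\|y\|_{L^2(Q)}$. Since $J_\alpha(u)\le J_1(u^0)$, one $M$ serves for all $\alpha$, all solutions, and all targets in a bounded subset of $\mathcal Y_\sigma$. Unless otherwise stated, constants depend only on $\Omega,A,f,B,p,\gamma,\sigma$, and $M$. We abbreviate

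$$
e_\beta(t)=\alpha+M_0e^{-\beta t},\qquad\omega=\begin{cases}2/7&\text{if }p=2,\\ \min\{2/7,\,1-p'/2\}&\text{if }p>2.\end{cases}
$$

Note that $\omega>0$.

**Theorem 3.1** *Let $u$ solve $(\mathrm P_\alpha)$ and let $\zeta=\zeta(\nu)$, so that $\zeta=\zeta_*$ if $p>2$. Then $[y]_t+\|\varphi(t)\|\le Ce_\zeta(t)$ for all $t\ge0$, and*

$$
T(u)\le\frac1\zeta\log_+\frac{M_0}\alpha+C.\tag{3.1}
$$

*Moreover, $|\phi(t)|\le\alpha/2$ whenever $t$ exceeds the right hand side of (3.1).*

The proof rests on three lemmas. The first one provides some uniform exponential rate, and the other two allow us to raise it to $\zeta$.

**Lemma 3.2** *There is a constant $\delta\in(0,\lambda_1)$ such that, for $0\le s\le t$,*

$$
\|y(t)\|_{L^\infty(\Omega)}\le C\big([y]_{(t-1)_+}^{2/7}+M_0\chi_{[0,1]}(t)\big),\tag{3.2}
$$

$$
\|\varphi(t)\|\le C\int_t^\infty e^{-\lambda_1(\tau-t)}\|y(\tau)-y_d(\tau)\|\,\mathrm d\tau,\qquad\|\varphi\|_{L^\infty(Q)}\le C,\tag{3.3}
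$$

$$
\|y\|_{L^2(t,\infty;H)}+\|\varphi(t)\|\le C\big(\|y(s)\|+M_0e^{-\sigma s}\big)e^{-\delta(t-s)}.\tag{3.4}
$$

**Proof** We have $f(x,y)=c(x,t)y$ with $c\ge\inf f_y$. For $s<t\le s+1$ the comparison principle gives

$$
|y(t)|\le C\Big(e^{-(t-s)A}|y(s)|+\int_s^te^{-(t-\tau)A}|Bu(\tau)|\,\mathrm d\tau\Big).\tag{3.5}
$$

By the control constraint, the integral is at most $C(t-s)^{1/2}$. Let $\varepsilon\in(0,1]$. If $\varepsilon\le t$, we use (2.1) and average over $s\in(t-\varepsilon,t-\varepsilon/2)$. Otherwise we take $s=0$. In both cases

$$
\|y(t)\|_{L^\infty(\Omega)}\le C\big(\varepsilon^{-5/4}[y]_{(t-1)_+}+\varepsilon^{1/2}+M_0\chi_{[0,1]}(t)\big).
$$

Minimizing in $\varepsilon$ and using $[y]_{(t-1)_+}\le M$ yields (3.2).

Now fix $s\ge0$ and let $\tilde y$ be the state of $u\chi_{(0,s)}\in\mathcal U_{ad}$. Inequality (3.5) for $\tilde y$ shows that $\|\tilde y(t)\|\le C\|y(s)\|$ on $[s,s+1]$, and that $\|\tilde y(t)\|_{L^\infty(\Omega)}\le C\|\tilde y(t-1)\|$ for $t\ge s+1$. Wherever $\|\tilde y(t)\|_{L^\infty(\Omega)}$ is small, we have $\frac{\mathrm d}{\mathrm dt}\|\tilde y\|^2\le-\lambda_1\|\tilde y\|^2$. Induction over unit intervals gives $\varepsilon_0>0$ such that

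$$
\|\tilde y(t)\|\le C\|y(s)\|e^{-\lambda_1(t-s)/2}\quad\forall t\ge s,\qquad\text{if }\|y(s)\|\le\varepsilon_0 .
$$

The optimality of $u$ implies $\|y-y_d\|_{L^2(s,\infty;H)}\le\|\tilde y-y_d\|_{L^2(s,\infty;H)}$. Therefore

$$
I(s):=\|y\|^2_{L^2(s,\infty;H)}\le C\big(\|y(s)\|^2+M_0^2e^{-2\sigma s}\big).
$$

This also holds if $\|y(s)\|>\varepsilon_0$, because $I\le M^2$. As $I'=-\|y\|^2$, we obtain $I'\le-2\delta I+M_0^2e^{-2\sigma t}$ for some $\delta\in(0,\lambda_1)$. Gronwall's lemma gives the estimate for $y$ in (3.4).

By this estimate and (3.2), $\int_0^\infty\|b(t)\|_{L^\infty(\Omega)}\,\mathrm dt\le C$. The first part of (3.3) now follows from

$$
-\frac{\mathrm d}{\mathrm dt}\|\varphi\|\le\big(\|b\|_{L^\infty(\Omega)}-\lambda_1\big)\|\varphi\|+\|y-y_d\|,
$$

and it completes (3.4). Finally, $y+h$ is bounded in $L^\infty(0,\infty;H)$. Duhamel's formula on $(t,t+1)$ and (2.1) then bound $\varphi$ in $L^\infty(Q)$. ∎

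**Lemma 3.3** *Let $0\le\beta\le\sigma$ and suppose that $[\varphi]_t\le Ce_\beta(t)$ for all $t\geq0$. Then*

$$
[y]_t^2+\|\varphi(t)\|^2+\sum_{i=1}^m\int_t^{t+1}|u_i\phi_i|\,\mathrm ds\le Ce_\beta(t)^2,\tag{3.6}
$$

$$
[g]_t+[b\varphi]_t+[r]_t\le Ce_\beta(t)^{1+\omega}.\tag{3.7}
$$

*In particular, $\rho:=|\theta|+\|g\|+\|h\|$ satisfies $[\rho]_t\le Ce_{\beta_1}(t)$ with $\beta_1=\min\{(1+\omega)\beta,\sigma\}$.*

**Proof** We take $\xi=\eta^2\varphi$ in (2.8), where the cut-off $\eta$ equals $1$ on $[t,t+1]$ and vanishes outside $(t-1,t+2)$. By (2.6),

$$
\int_0^\infty\eta^2\big(\|y\|^2-u\cdot\phi\big)\mathrm ds=\eta(0)^2(y_0,\varphi(0))+\int_0^\infty\big[2\eta\eta'(y,\varphi)+\eta^2(g,\varphi)-\eta^2(y,h)\big]\mathrm ds.
$$

We use (2.3), $\|g\|\le C\|y\|$, $\|\varphi(0)\|\le CM_0$, and Young's inequality to get

$$
[y]_t^2+\sum_i\int_t^{t+1}|u_i\phi_i|\,\mathrm ds\le C\int_{(t-1)_+}^{t+2}\big(\|\varphi\|^2+\|y_d\|^2\big)\mathrm ds+CM_0^2\chi_{[0,1]}(t).\tag{3.8}
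$$

Together with (3.3), this proves (3.6).

Since $|g|\le C|y|^2$ and $|b|\le C|y|$, the bounds for $g$ and $b\varphi$ follow from (3.2) and (3.6). It remains to estimate $r$ for $p>2$. If $p<\infty$, the multipliers $\mu_i$ are bounded, by (3.4). Thus (2.4) gives $s_i^{p'}\le C|u_i\phi_i|$ for all $2<p\le\infty$. Hence $s_i^2\le C\|\varphi\|^{2-p'}|u_i\phi_i|$, and (3.6) yields $[r]_t\le Ce_\beta(t)^{2-p'/2}$. ∎

Next we choose coordinates in which the control disappears. Let $\{w_k\}$ be an orthonormal basis of $(\ker K_\nu)^\perp$ with $K_\nu w_k=\zeta_k^{-2}w_k$ and $\zeta(\nu)=\zeta_1\le\zeta_2\le\dots$. Let $\kappa_k$ be the corresponding vectors in (2.2). We set

$$
a_k=(\varphi,w_k),\qquad c_k=(\varphi,Lw_k)-(y,w_k),\qquad a_k^\pm=\tfrac12(a_k\pm c_k/\zeta_k).
$$

By (2.2) and (2.5), $(L\varphi,Lw_k)-u\cdot B^*w_k=\zeta_k^2a_k+\kappa_k\cdot\theta$. Therefore (2.6) gives

$$
a_k'=c_k-(h,w_k),\qquad c_k'=\zeta_k^2a_k+\kappa_k\cdot\theta-(h,Lw_k)-(g,w_k).
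$$

Equivalently,

$$
(a_k^\pm)'=\pm\zeta_ka_k^\pm+\zeta_kq_k^\pm,\qquad2q_k^\pm=-\frac{(h,w_k)}{\zeta_k}\pm\frac{\kappa_k\cdot\theta-(h,Lw_k)-(g,w_k)}{\zeta_k^2}.\tag{3.9}
$$

**Lemma 3.4** *Suppose that $[\rho]_t\le Ce_{\beta_1}(t)$ for all $t\geq0$, with $\beta_1\le\sigma$. Let $N\ge0$ be an integer, and let $\varepsilon>0$ and $\beta\ge0$ satisfy*

$$
\beta\le\min\{\beta_1,\zeta_{N+1}\},\qquad\beta+\varepsilon\le\max\{\beta_1,\zeta_{N+1}\}.
$$

*Then $\big[\varphi-\sum_{k\le N}a_k^-w_k\big]_t\le C_\varepsilon e_\beta(t)$ for all $t\ge0$.*

**Proof** We have $\zeta_k^{-2}\kappa_k\cdot\theta=-(R_\nu\theta,w_k)$. For $v\in D(L)$,

$$
\sum_k\zeta_k^{-2}(v,Lw_k)^2=(K_\nu Lv,Lv)\le\|v\|^2,
$$

and the resulting inequality extends to $v\in H$ by density. With Bessel's inequality we obtain

$$
\sum_k|q_k^\pm|^2\le C\rho^2,\qquad\sum_k|a_k^-(0)|^2\le CM_0^2.\tag{3.10}
$$

Since $a_k^+$ is bounded, (3.9) gives

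$$
a_k^+(t)=-\int_t^\infty\zeta_ke^{-\zeta_k(s-t)}q_k^+\,\mathrm ds,\qquad a_k^-(t)=e^{-\zeta_kt}a_k^-(0)+\int_0^t\zeta_ke^{-\zeta_k(t-s)}q_k^-\,\mathrm ds.
$$

The component of $\varphi$ in $\ker K_\nu$ is $\sum_{\nu_i=0}\theta_i\psi_i/\|\psi_i\|^2$, whose norm is at most $C\rho$.

We split $q_k^\pm$ into its restrictions to the intervals $(j,j+1)$, $j=0,1,\dots$. The kernel $\zeta_ke^{-\zeta_ks}$ has mass $e^{-\zeta_k\tau}$ on $(\tau,\infty)$. We apply Young's convolution inequality to each piece, sum the squares over $k$, and then use the triangle inequality in $j$. Since $a_k=a_k^++a_k^-$, the quantity to be estimated is at most

$$
C\Big(M_0e^{-\zeta_{N+1}t}+\sum_{j<t+1}e^{-\zeta_{N+1}(t-j-1)_+}[\rho]_j+\sum_{j>t-1}e^{-\lambda_1(j-t-1)_+}[\rho]_j\Big).
$$

Summing the geometric series concludes the proof. ∎

**Proof of Theorem 3.1** By (3.4), the estimate $[\varphi]_t\le Ce_\beta(t)$ holds for $\beta=\delta$. Suppose that it holds for some $\beta\in[\delta,\zeta)$. We apply Lemma 3.3, and then Lemma 3.4 with $N=0$ and $\varepsilon=\min\{\omega\delta/2,\sigma-\zeta_*\}$. This gives the estimate with $\beta$ replaced by $\min\{(1+\omega/2)\beta,\zeta\}$. After a uniformly bounded number of steps we reach $\beta=\zeta$, and (3.6) proves the first assertion.

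Let $t_0=\zeta^{-1}\log_+(M_0/\alpha)$. Then $[y]_{t_0}\le C\alpha$, so $\|y(s)\|\le C\alpha$ for some $s\in[t_0,t_0+1]$. Also $M_0e^{-\sigma s}\le\alpha$. From (3.4) we get $\|\varphi(t)\|\le C\alpha e^{-\delta(t-s)}$ for $t\ge s$. Thus $|\phi(t)|\le\alpha/2$ for $t\ge t_0+C$, and (2.3) implies (3.1). ∎

**Remark 3.5** The rate $\zeta_*$ can be large even if the actuators are small. Let $\Omega=(0,1)^n$ and $L=-\Delta+1$. Divide $\Omega$ into $m=N^n$ equal cubes, each containing the support of one $\psi_i\ge0$. A function $w\in D(L)\subset H^2(\Omega)\subset C(\bar\Omega)$ with $B^*w=0$ vanishes somewhere in each closed cube. By scaling,

$$
\|w\|\le C\big(N^{-1}\|\nabla w\|+N^{-2}\|D^2w\|\big)\le C\big(N^{-1}\|w\|^{1/2}\|Lw\|^{1/2}+N^{-2}\|Lw\|\big).
$$

Together with $\zeta_*\le\lambda_{m+1}$, this gives $cm^{2/n}\le\zeta_*\le Cm^{2/n}$, with constants depending only on $n$.

## 4. Asymptotic analysis as $\alpha\to0$

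Let $\alpha$ run through a null sequence and let $u_\alpha$ solve $(\mathrm P_\alpha)$. By (2.7), the pairs $(y_\alpha,\varphi_\alpha)$ are bounded in $L^2(Q)\times X$. We call the sequence *convergent* if they converge weakly in this space, and we call the limit $(\bar y,\bar\varphi)$ a *limit pair*. Every sequence has a convergent subsequence.

The states are bounded in $W(0,T)$ for every finite $T$. By compactness and (3.4), $y_\alpha\to\bar y$ in $L^2(Q)$, and $\varphi_\alpha\to\bar\varphi$ in $L^2(Q)\cap L^\infty(0,\infty;H)$. The functions $g_\alpha$ and $h_\alpha$ converge in $L^2(Q)$ as well, and $\bar\varphi$ solves the adjoint equation associated with $\bar y$. By (2.4), $\nu_\alpha\to\bar\nu$, where

$$
\bar\nu_i=\gamma_i^{-1}\|(\bar\varphi,\psi_i)\|_{L^2(0,\infty)}\ \text{ if }p=2,\qquad\bar\nu=0\ \text{ if }p>2.
$$

Passing to the limit in $J_\alpha(u_\alpha)\le J_\alpha(u)$ shows that $\bar y$ is a nearest point to $y_d$ in $\mathcal R$, the closure in $L^2(Q)$ of the set of feasible states. If $f$ is linear in $y$, then $\mathcal R$ is convex and the limit pair is unique.

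In this section and the next one we fix a convergent sequence. **If $p=2$, we assume that $\dim E_{\bar\nu}=1$.** We write

$$
\zeta=\zeta(\bar\nu),\qquad\zeta_\alpha=\zeta(\nu_\alpha),\qquad t_\alpha=\frac1{\zeta_\alpha}\log\frac1\alpha .
$$

Then $\zeta_\alpha\to\zeta$, and $\zeta_\alpha=\zeta=\zeta_*$ if $p>2$.

**Proposition 4.1** *Let $\zeta<\beta\le\sigma$ and $\beta<\min\{(1+\omega)\zeta,\zeta'(\bar\nu)\}$. There are $w_\alpha\in E_{\nu_\alpha}$ converging to some $w\in E_{\bar\nu}$ such that, for small $\alpha$ and all $t\ge0$,*

$$
[\varphi_\alpha-e^{-\zeta_\alpha\cdot}w_\alpha]_t\le Ce_\beta(t),\qquad[\bar\varphi-e^{-\zeta\cdot}w]_t\le CM_0e^{-\beta t}.\tag{4.1}
$$

*Here $C$ may also depend on $\beta$ and $\bar\nu$.*

**Proof** Let $N=\dim E_{\bar\nu}$. For small $\alpha$ we have $\dim E_{\nu_\alpha}=N$ and $\beta\le(1+\omega)\zeta_\alpha$, and $\beta$ stays away from $\zeta_\alpha$ and $\zeta'(\nu_\alpha)$. Theorem 3.1 and Lemma 3.3 give $[\rho]_t\le Ce_\beta(t)$. Lemma 3.4 then gives $[\varphi_\alpha-\sum_{k\le N}a_k^-w_k]_t\le Ce_\beta(t)$.

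For $k\le N$ put $\hat a_k(t)=e^{\zeta_\alpha t}a_k^-(t)$. By (3.9) and (3.10),

$$
|\hat a_k(t_2)-\hat a_k(t_1)|\le C\big(\alpha e^{\zeta_\alpha t_2}+M_0e^{-(\beta-\zeta_\alpha)t_1}\big),\qquad0\le t_1\le t_2.
$$

Define $t_*$ by $M_0e^{-\beta t_*}=\alpha$ and set $w_\alpha=\sum_{k\le N}\hat a_k(t_*)w_k$. Distinguishing $t\le t_*$ and $t\ge t_*$, we find $|\hat a_k(t)-\hat a_k(t_*)|\le Ce^{\zeta_\alpha t}e_\beta(t)$. This proves the first inequality.

The $w_\alpha$ are bounded, hence relatively compact, because $w_\alpha=\zeta_\alpha^2K_{\nu_\alpha}w_\alpha$. Every accumulation point lies in $E_{\bar\nu}$ and satisfies the second inequality. Since $\beta>\zeta$, that inequality determines it uniquely. ∎

We call $w$ the *amplitude* of the limit pair and write $\kappa=\kappa(w)$. By (2.2), $e^{-\zeta t}w$ is the adjoint state of the linearized system, with zero target, along the control $e^{-\zeta t}\kappa$ and the state $e^{-\zeta t}(L+\zeta)w$. This mode has size of order $\alpha$ at time $t_\alpha$, which suggests the rescaling

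$$
\Phi_\alpha(s)=\alpha^{-1}\varphi_\alpha(t_\alpha+s),\qquad U_\alpha(s)=\alpha^{-1}u_\alpha(t_\alpha+s).
$$

Let $X_{loc}=H^1_{loc}(\mathbb R;H)\cap L^2_{loc}(\mathbb R;D(L))$. A *profile* with amplitude $w$ consists of a function $\Phi\in X_{loc}$ and a vector $U$ of $m$ Radon measures on $\mathbb R$ such that, with $\Phi_i=(\Phi,\psi_i)$,

$$
\int_{\mathbb R}\big[(\Phi',\xi')+(L\Phi,L\xi)\big]\mathrm ds=\int_{\mathbb R}B^*\xi\cdot\mathrm dU\quad\text{for all }\xi\in X_{loc}\text{ with compact support},\tag{4.2}
$$

$$
\bar\nu_iU_i=\operatorname{Proj}_{[-1,1]}(\Phi_i)-\Phi_i,\qquad\operatorname{supp}U_i^\pm\subset\{\mp\Phi_i\ge1\},\qquad1\le i\le m,\tag{4.3}
$$

$$
\sup_{s\in\mathbb R}\,[\Phi-e^{-\zeta\cdot}w]_s<\infty.\tag{4.4}
$$

For $\bar\nu=0$ this is the obstacle problem for $-\partial_s^2+L^2$ with the constraints $|\Phi_i|\le1$.

**Lemma 4.2** *There is at most one profile with a given amplitude.*

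**Proof** Let $(\Phi,U)$ and $(\tilde\Phi,\tilde U)$ be two of them, and put $Z=\Phi-\tilde\Phi$. The measure $(Z,\psi_i)(U_i-\tilde U_i)$ is nonpositive. If $\bar\nu_i>0$, this holds because $U_i$ is a nonincreasing function of $\Phi_i$. If $\bar\nu_i=0$, it follows from $|\Phi_i|,|\tilde\Phi_i|\le1$ and the support conditions.

We subtract the equations (4.2) and test with $\eta^2Z$, where $\eta\in C_c^\infty(\mathbb R)$. Young's inequality gives

$$
\lambda_1^2\int_{\mathbb R}\eta^2\|Z\|^2\,\mathrm ds\le\int_{\mathbb R}|\eta'|^2\|Z\|^2\,\mathrm ds.
$$

Take $\eta(s)=\eta_0(s/R)$ with $\eta_0=1$ near $0$. By (4.4), the right hand side is $O(1/R)$. Hence $Z=0$, and (4.2) gives $U=\tilde U$. ∎

**Theorem 4.3** *There is a unique profile $(\Phi,U)$ with amplitude $w$. We have $\Phi_\alpha\to\Phi$ locally uniformly with values in $H$, and $U_\alpha\to U$ locally weakly$^*$ as measures. Set*

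$$
\tau_i^-=\sup\operatorname{supp}U_i,\qquad\tau_i^+=\sup\{s:|\Phi_i(s)|\ge1\},
$$

*with $\sup\emptyset=-\infty$. Then*

$$
\tau_i^-\le\liminf_{\alpha\to0}\big(T_i(u_\alpha)-t_\alpha\big)\le\limsup_{\alpha\to0}\big(T_i(u_\alpha)-t_\alpha\big)\le\tau_i^+<\infty.\tag{4.5}
$$

*If $\kappa_i\ne0$, then $T_i(u_\alpha)=t_\alpha+O(1)$. If $\kappa=0$, then $T(u_\alpha)-t_\alpha\to-\infty$.*

**Proof** *Step I. Convergence.* We have $e_{\zeta_\alpha}(t_\alpha+s)=\alpha(1+M_0e^{-\zeta_\alpha s})$. We rescale all functions as above and work on a bounded interval.

By (3.6), $\Phi_\alpha$ and the rescaled states are bounded in $L^2$. By (3.6) and (2.3), $U_\alpha$ is bounded in $L^1$. By (3.7) and $\sigma>\zeta_*$, the rescaled functions $g$, $h$, and $r$ tend to zero in $L^2$. Applying (2.7) to cut-offs of $\varphi_\alpha$ shows that $\Phi_\alpha$ is bounded in $X_{loc}$.

Along a subsequence, $\Phi_\alpha$ therefore converges to some $\Phi$, weakly in $X_{loc}$ and locally uniformly in $H$, and the $U_{\alpha,i}^\pm$ converge to nonnegative measures. By (2.3), these measures are supported in the disjoint sets $\{\mp\Phi_i\ge1\}$. We denote their difference by $U_i$.

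The limit of (2.5) completes (4.3). The limit of (2.8) is (4.2), since the mixed terms in $(-\Phi'+L\Phi,-\xi'+L\xi)$ integrate to zero. Finally, $e_\beta(t_\alpha+s)/\alpha\to1$ for every $s$, so (4.1) gives (4.4). By Lemma 4.2 the whole sequence converges.

*Step II. Proof of (4.5).* If $T_i(u_\alpha)\le t_\alpha+s_0$ along a subsequence, then $U_i$ vanishes on $(s_0,\infty)$. This gives the first inequality.

By Theorem 3.1 there is $s_1$ such that $|B^*\Phi_\alpha|\le1/2$ on $[s_1,\infty)$ for all $\alpha$. Hence $\tau_i^+\le s_1$. If $s_0>\tau_i^+$, uniform convergence on $[s_0,s_1]$ shows that $|(\Phi_\alpha,\psi_i)|<1$ on $[s_0,\infty)$ for small $\alpha$. Then (2.3) gives $T_i(u_\alpha)\le t_\alpha+s_0$.

*Step III. The role of $\kappa$.* By (2.2), the pair $(e^{-\zeta s}w,e^{-\zeta s}\kappa)$ satisfies (4.2). If $\kappa=0$, then $B^*w=0$. This pair is then the profile, and $\tau_i^+=-\infty$ for all $i$.

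Now let $\kappa_i\ne0$. Put $v=R_0\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector, so that $v\in D(L^2)$ and $B^*v=\mathbf e_i$. Fix $\eta\in C_c^\infty(0,1)$ with $\eta\ge0$ and $\eta\not\equiv0$. Testing with $\eta(\cdot-s_0)v$ gives

$$
\int\eta(s-s_0)\big(\mathrm dU_i-\kappa_ie^{-\zeta s}\mathrm ds\big)=\int\big(\Phi-e^{-\zeta s}w,\ \eta(s-s_0)L^2v-\eta''(s-s_0)v\big)\mathrm ds.
$$

By (4.4), the right hand side is bounded in $s_0$. Letting $s_0\to-\infty$ shows that $U_i\ne0$, that is, $\tau_i^->-\infty$. ∎

**Remark 4.4** All controls with $\kappa_i\neq0$ shut off within a bounded time of each other. If $p>2$, $\dim E_0=1$, and $w\ne0$, then the profile depends only on $L$ and $B$, up to sign and translation. For $m\ge2$ we do not know whether $\tau_i^-=\tau_i^+$, since $|\Phi_i|$ might return to the value $1$ after $U_i$ has stopped.

## 5. The exact shut-off time for one control

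Let $m=1$ and $\psi=\psi_1$. Let $\ell_1<\ell_2<\dots$ be the distinct eigenvalues of $L$ whose eigenspaces are not orthogonal to $\psi$. Let $\pi_j>0$ be the squared norm of the corresponding projection of $\psi$. We define

$$
G(z)=\bar\nu+\sum_j\frac{\pi_j}{\ell_j^2-z^2},\qquad\text{so that}\qquad G(0)=\bar\nu+\|L^{-1}\psi\|^2.
$$

This function is positive on $[0,\ell_1)$ and increases between consecutive positive poles. Hence it has exactly one zero $z_j$ in each interval $(\ell_j,\ell_{j+1})$. If there is a last pole $\ell_N$ and $\bar\nu>0$, there is one more zero $z_N>\ell_N$. If there is a last pole and $\bar\nu=0$, we put $z_N=\infty$.

By interlacing, $\sum_j(1/\ell_j-1/z_j)\le1/\ell_1$. Therefore the product

$$
\Pi(z)=\prod_j\frac{1+z/z_j}{1+z/\ell_j}
$$

converges locally uniformly for $\operatorname{Re}z\ge0$.

**Theorem 5.1** *In the setting of Section 4, let $m=1$ and $\kappa\ne0$. Then*

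$$
T(u_\alpha)=\frac1{\zeta_\alpha}\log\frac1\alpha+\tau+o(1),\qquad\tau=\frac1\zeta\log\big(|\kappa|\,G(0)\,\Pi(\zeta)\big).\tag{5.1}
$$

*The measure $U$ has a locally bounded density, which has the strict sign of $\kappa$ on $(-\infty,\tau)$ and vanishes on $(\tau,\infty)$.*

We construct the profile with the help of a factorization of $G$.

**Lemma 5.2** *We have $G(\mathrm it)=G(0)|\Pi(\mathrm it)|^2$ for all $t\in\mathbb R$. There are a probability measure $\mathsf P$ and a nonnegative measure $\mathsf V$ on $[0,\infty)$ with Laplace transforms $\Pi(z)$ and $1/(z\Pi(z))$. Their convolution is the Lebesgue measure on $[0,\infty)$. Both charge every interval $[0,\varepsilon)$, and $\sup_t\mathsf V([t,t+1])<\infty$.*

**Proof** If the sum defining $G$ is finite, then $G$ is a rational function of $z^2$, and the zeros and poles listed above are all that it has. This gives the first identity.

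In general we apply this to the partial sums. For fixed $j$, their $j$-th zeros converge to $z_j$. By interlacing, the factors with $j>J$ contribute at most $t^2\ell_{J+1}^{-2}$ to the modulus of the logarithm of the product, uniformly in the truncation. Hence the identity passes to the limit.

For $0<a<c\le\infty$, the function $(1+z/c)/(1+z/a)$ is completely monotone on $(0,\infty)$. Thus the partial products $\Pi_N$ are completely monotone, and so are the functions

$$
\frac1{z\Pi_N(z)}=\Big(\frac1z+\frac1{\ell_1}\Big)\frac1{1+z/z_N}\prod_{j<N}\frac{1+z/\ell_{j+1}}{1+z/z_j}.
$$

Pointwise limits of completely monotone functions are completely monotone, and by Bernstein's theorem they are Laplace transforms of nonnegative measures; see Schilling, Song and Vondraček (2012, Chapter 1). This gives $\mathsf P$ and $\mathsf V$, and $\mathsf P$ has mass $\Pi(0)=1$.

The transform of $\mathsf P*\mathsf V$ is $1/z$, which identifies this convolution. The last assertions follow from $\mathsf P([0,\varepsilon))\mathsf V([0,\varepsilon))\ge\varepsilon$ and $\mathsf P([0,1])\mathsf V([t,t+1])\le2$. ∎

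**Proof of Theorem 5.1** A check denotes reflection at the origin. We put $q(s)=\zeta e^{-\zeta s}\chi_{(0,\infty)}(s)$ and

$$
\kappa^0=-\frac1{G(0)\Pi(\zeta)}=-\frac\zeta{G(0)}\int e^{-\zeta t}\,\mathrm d\mathsf V(t),\qquad U^1=\frac{q*\check{\mathsf V}}{G(0)}.
$$

By Lemma 5.2, the function $U^1$ is bounded, and

$$
U^0(s):=\kappa^0e^{-\zeta s}+U^1(s)=-\frac{\zeta e^{-\zeta s}}{G(0)}\int_{[0,-s]}e^{-\zeta t}\,\mathrm d\mathsf V(t)
$$

is negative for $s<0$ and zero for $s>0$. We define

$$
\Phi^0(s)=\frac{\kappa^0}\kappa e^{-\zeta s}w+\int_{\mathbb R}(2L)^{-1}e^{-|s-t|L}\psi\,U^1(t)\,\mathrm dt.
$$

The integral term $Z$ solves $-Z''+L^2Z=\psi U^1$, and $Z$, $Z'$, and $LZ$ are bounded in $H$. Hence $(\Phi^0,U^0)$ satisfies (4.2), and it satisfies (4.4) with amplitude $(\kappa^0/\kappa)w$.

Since $(w,\psi)+\bar\nu\kappa=0$, we have

$$
\Theta:=(\Phi^0,\psi)+\bar\nu U^0=\mathsf G*U^1,\qquad\mathsf G=\bar\nu\,\delta_0+\sum_j\frac{\pi_j}{2\ell_j}e^{-\ell_j|s|}\,\mathrm ds,
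$$

where $\delta_0$ is the Dirac measure. The finite measure $\mathsf G$ has Fourier transform $G(\mathrm it)$, so $\mathsf G=G(0)\,\mathsf P*\check{\mathsf P}$ by Lemma 5.2. All factors are nonnegative, and Tonelli's theorem gives

$$
\Theta=\mathsf P*q*(\check{\mathsf P}*\check{\mathsf V})=\mathsf P*q*\chi_{(-\infty,0)},\qquad\text{that is,}\qquad\Theta(s)=\int_s^\infty(\mathsf P*q)(t)\,\mathrm dt.
$$

The probability density $\mathsf P*q$ vanishes on $(-\infty,0)$ and is positive on $(0,\infty)$. Thus $\Theta=1$ for $s<0$ and $0<\Theta<1$ for $s>0$.

Consequently, $(\Phi^0,\psi)=1-\bar\nu U^0\ge1$ for $s<0$, and $(\Phi^0,\psi)=\Theta\in(0,1)$ for $s>0$. This proves (4.3). So $(\Phi^0,U^0)$ is a profile, and it has $\tau^-=\tau^+=0$.

Since $e^{\zeta\tau}=|\kappa/\kappa^0|$, the profile with amplitude $w$ is $-\operatorname{sign}(\kappa)(\Phi^0,U^0)(\cdot-\tau)$. Now (5.1) follows from (4.5). ∎

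## 6. Sharpness of the upper bound

It remains to decide when $\kappa\ne0$. We treat $p>2$ and $p=2$ separately.

### 6.1. Case I: $2<p\le\infty$

Here $\zeta=\zeta_*$. We impose the Hautus type condition

$$
Lv=\zeta_*v\ \text{ and }\ B^*v=0\quad\Longrightarrow\quad v=0.\tag{6.1}
$$

It holds whenever $\zeta_*$ is not an eigenvalue of $L$. This is the case, for instance, if $m=1$ and $\psi_1$ is orthogonal to neither of the first two eigenspaces, since then $\lambda_1<\zeta_*<\lambda_2$. By (2.2), condition (6.1) implies that $\kappa(v)\ne0$ and $(L-\zeta)v\ne0$ for all $v\in E_0\setminus\{0\}$.

We call the data $(y_0,y_d)$ *regular* if every limit pair has nonzero amplitude.

**Theorem 6.1** *Let $2<p\le\infty$ and assume (6.1).*

*i) For regular data there is a constant $C$, depending on the data, such that*

$$
\Big|T(u_\alpha)-\frac1{\zeta_*}\log\frac1\alpha\Big|\le C
$$

*for all $\alpha\in(0,1]$ and all solutions $u_\alpha$ of $(\mathrm P_\alpha)$.*

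*ii) Let $\zeta_*<\sigma<\min\{(1+\omega)\zeta_*,\zeta'(0)\}$. For every $y_0$ that admits a feasible control, the data are regular for all $y_d$ in an open and dense subset of $\mathcal Y_\sigma$.*

*iii) There is a closed subspace $\mathcal N\subset H$ of codimension $\dim E_0\ge1$ such that, for every $z\in L^\infty(\Omega)\setminus\mathcal N$, the data $(\varepsilon z,0)$ are regular for all sufficiently small $\varepsilon>0$.*

**Proof** *i)* The upper bound is (3.1). If the lower bound failed, we would have $T(u_\alpha)-t_\alpha\to-\infty$ along a sequence, and necessarily $\alpha\to0$. A convergent subsequence would contradict Theorem 4.3.

*ii) Step I. A formula for the amplitude.* Fix a unit vector $v\in E_0$ and put $v_1=(L-\zeta)v\ne0$. We use Proposition 4.1 with $\beta=\sigma$, and (3.9) with $w_1=v$. Then

$$
2\zeta a_1^-=(y,v)-(\varphi,v_1),\qquad2\zeta\,(e^{\zeta t}a_1^-)'=e^{\zeta t}\big[\Xi-(y_d,v_1)\big],
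$$

where $\Xi=(g,v)-(b\varphi,v_1)-\kappa(v)\cdot B^*\varphi$.

We integrate over the interval $(0,t_*)$ from the proof of Proposition 4.1. On it $[\rho]_t\le Ce^{-\sigma t}$, so we can pass to the limit. For every limit pair $(y,\varphi)$ with amplitude $w$ we obtain

$$
2\zeta(w,v)=(y_0,v)-(\varphi(0),v_1)+\int_0^\infty e^{\zeta t}\big[\Xi-(y_d,v_1)\big]\mathrm dt,\qquad[\Xi]_t\le Ce^{-(1+\omega)\zeta t}.\tag{6.2}
$$

The estimate for $\Xi$ is the limit of (3.7), combined with (2.5).

*Step II. Making the limit pair stable.* It suffices to show that every nonempty open set $\mathcal O\subset\mathcal Y_\sigma$ contains a ball of regular targets. We may assume that some $y_d\in\mathcal O$ has a limit pair $(\bar y,\bar\varphi)$ with amplitude zero.

Then (4.1) and the limit of (3.8) show that $\bar y\in\mathcal Y_\sigma$. Put $\hat y_d=y_d+\varepsilon(\bar y-y_d)$. We fix $\varepsilon\in(0,1)$ so small that $\mathcal O$ contains the ball with center $\hat y_d$ and radius $\varepsilon(2\|v_1\|+1)$.

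Let $(y,\varphi)$ be any limit pair for a target $\hat y_d+z$ in this ball. Both $\bar y$ and $y$ are nearest points in $\mathcal R$ to their targets. With norms and inner products of $L^2(Q)$, this gives

$$
\|y-\bar y\|^2\le2(\hat y_d+z-\bar y,\,y-\bar y)\le(1-\varepsilon)\|y-\bar y\|^2+2(z,y-\bar y).
$$

Hence $\|y-\bar y\|_{L^2(Q)}\le2\varepsilon^{-1}\|z\|_{L^2(Q)}$. In particular, the only limit pair for $\hat y_d$ is $(\bar y,\hat\varphi)$ with $\hat\varphi=(1-\varepsilon)\bar\varphi$, and its amplitude is zero.

The difference $\varphi-\hat\varphi$ solves the adjoint equation with coefficient $f_y(\cdot,y)$ and right hand side

$$
y-\bar y-z-\big(f_y(\cdot,y)-f_y(\cdot,\bar y)\big)\hat\varphi .
$$

Since $\hat\varphi\in L^\infty(Q)$, the proof of (3.3) gives

$$
\|y-\bar y\|_{L^2(Q)}+\sup_{t\ge0}\|\varphi(t)-\hat\varphi(t)\|\le C_\varepsilon\|z\|_{L^2(Q)}.\tag{6.3}
$$

*Step III. Exciting the slowest mode.* For large $S$ we take

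$$
z=\varepsilon e^{-\sigma t}\chi_{(S,S+1)}(t)\,v_1+\tilde z,\qquad\|\tilde z\|_\sigma<\varepsilon e^{-\sigma S}.
$$

The targets $\hat y_d+z$ form a ball in $\mathcal O$. The constants below are independent of $S$ and $\tilde z$. We have $\|z\|_{L^2(Q)}\le Ce^{-\sigma S}$. Let $\hat\Xi$ correspond to $(\bar y,\hat\varphi)$. By (6.2) and (6.3),

$$
[\Xi-\hat\Xi]_t\le C\min\{e^{-\sigma S},e^{-(1+\omega)\zeta t}\},\qquad\text{hence}\qquad\int_0^\infty e^{\zeta t}|\Xi-\hat\Xi|\,\mathrm dt\le Ce^{-\frac{\omega\sigma}{1+\omega}S}.
$$

Subtracting the identities (6.2) for the two pairs, we obtain, with some $c>0$,

$$
2\zeta|(w,v)|\ge ce^{-(\sigma-\zeta)S}-Ce^{-\frac{\omega\sigma}{1+\omega}S}.
$$

The condition $\sigma<(1+\omega)\zeta$ is equivalent to $\sigma-\zeta<\omega\sigma/(1+\omega)$. Thus $w\ne0$ if $S$ is large, and the whole ball is regular.

*iii)* Let $X_0=\{\xi\in X:B^*\xi=0\}$. By (2.7) and the Lax–Milgram theorem, there is a bounded linear map $z\mapsto\varphi_z$ from $H$ to $X_0$, defined by

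$$
\int_0^\infty(-\varphi_z'+L\varphi_z,-\xi'+L\xi)\,\mathrm dt=(z,\xi(0))\qquad\forall\xi\in X_0.\tag{6.4}
$$

Let $P_E$ be the orthogonal projection onto $E_0$. We set $\Lambda z=P_E\varphi_z(0)$ and $\mathcal N=\ker\Lambda$.

Testing (6.4) with $\eta v$, where $v\in E_0$ and $\eta\in C_c^\infty(0,\infty)$, gives $(P_E\varphi_z)''=\zeta^2P_E\varphi_z$. Hence $P_E\varphi_z(t)=e^{-\zeta t}\Lambda z$. For $z=(L+\zeta)v$ with $v\in E_0$, (2.2) shows that $\varphi_z=e^{-\zeta t}v$. So $\Lambda$ maps onto $E_0$, and $\mathcal N$ has the stated codimension.

Now let $y_0=\varepsilon z$ and $y_d=0$. By the proof of Lemma 3.2, the zero control is feasible for small $\varepsilon$, and $M$ can be chosen independently of $\varepsilon$. Suppose that limit pairs $(y^\varepsilon,\varphi^\varepsilon)$ with amplitude zero exist for a sequence $\varepsilon\to0$. Here $M_0=\varepsilon\|z\|_{L^\infty(\Omega)}$. The limits of (3.6) and (3.7), together with (2.7) and (4.1), give for some $\beta>\zeta$

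$$
\|\varphi^\varepsilon\|_X\le C\varepsilon,\qquad[\varphi^\varepsilon]_t\le C\varepsilon e^{-\beta t},
$$

$$
\|g^\varepsilon\|_{L^2(Q)}+\|h^\varepsilon\|_{L^2(Q)}+\|B^*\varphi^\varepsilon\|_{L^2(0,\infty)}\le C\varepsilon^{1+\omega}.
$$

For $\xi\in X_0$, identity (2.8) does not contain the control, so it holds for limit pairs. Therefore $\varphi^\varepsilon/\varepsilon\rightharpoonup\varphi_z$ in $X$. It follows that $[\varphi_z]_t\le Ce^{-\beta t}$. This forces $\Lambda z=0$, that is, $z\in\mathcal N$. ∎

For $y_d=0$, we have not proved that generic large initial states are regular.

### 6.2. Case II: $p=2$

For $p>2$, the multiplier term $\mu_i|u_i|^{p-1}$ is of higher order at large times, as (3.7) shows. For $p=2$ it is linear in $u_i$, and it can change the rate.

**Proposition 6.2** *Let $p=2$, $m=1$, $f=0$, $y_d=0$, and $\lambda_1<\zeta<\zeta_*$. Take $y_0=(L-\zeta)^{-1}\psi_1$ and $\gamma_1=(2\zeta)^{-1/2}$. Then*

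$$
\lim_{\alpha\to0}\frac{T(u_\alpha)}{\log(1/\alpha)}=\frac1\zeta>\frac1{\zeta_*}.
$$

**Proof** Since $\lambda_1<\zeta_*\le\lambda_2$, the function $\psi_1$ is not orthogonal to the first eigenfunction of $L$. Hence $((L^2-z^2)^{-1}\psi_1,\psi_1)\to-\infty$ as $z\downarrow\lambda_1$. This function of $z$ has no zero in $(\lambda_1,\zeta_*)$, because a zero would give a nontrivial solution of (2.2) with $\nu=0$. Therefore

$$
w=(L^2-\zeta^2)^{-1}\psi_1,\qquad\nu=-(w,\psi_1)>0
$$

satisfy (2.2) with $z=\zeta$ and $\kappa=1$. As $K_\nu\le L^{-2}$, the second eigenvalue of $K_\nu$, counted with multiplicity, is at most $\lambda_2^{-2}<\zeta^{-2}$. Thus $\zeta=\zeta(\nu)$ and $\dim E_\nu=1$.

The control $\bar u=e^{-\zeta t}$ has $L^2$ norm $\gamma_1$. Its state is $\bar y=e^{-\zeta t}y_0$, and its adjoint state is $\bar\varphi=e^{-\zeta t}w$, with $B^*\bar\varphi=-\nu\bar u$. For every $u\in\mathcal U_{ad}$,

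$$
\|y_u\|^2_{L^2(Q)}-\|\bar y\|^2_{L^2(Q)}=2\nu\int_0^\infty\bar u(\bar u-u)\,\mathrm dt+\|y_u-\bar y\|^2_{L^2(Q)}\ge\|y_u-\bar y\|^2_{L^2(Q)}.
$$

Hence $(\bar y,\bar\varphi)$ is the only limit pair. It has $\bar\nu=\nu$ and amplitude $w$, so Theorem 5.1 applies. ∎

The interval $(\lambda_1,\zeta_*)$ is nonempty if, for example, $\psi_1\ge0$. For the same data and any $p>2$, Theorem 3.1 bounds the upper limit of the same quotient by $1/\zeta_*$.
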